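# What a Learned Kernel Is Worth in Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

One can learn a kernel by reweighting random features within a divergence ball of radius $\rho$. We ask how many features, drawn without seeing the data, match every kernel in the ball. Known bounds are polynomial in $\rho$. For the Gaussian kernel $e^{-s^2\|x-x'\|^2/2}$ on unit vectors and the $\chi^2$-divergence, we show that the answer is
$$\exp\Big(\big(\tfrac{\pi}{\sqrt2}+o(1)\big)\,s\sqrt{\log\rho}\Big)$$
at any fixed accuracy, in the worst case over dimensions and input distributions. Random features of the Laplace kernel attain this number, and no data-independent features do better. The number is far below the $\rho^{1-o(1)}$ candidates that reweighting may have to inspect. We also find the exact exponent for general continuous activations. For Matérn kernels and for threshold features, in contrast, the ball is worth $\rho^{1-o(1)}$ features.

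## 1 Introduction

The choice of features limits what a linear model can learn. Random features [19] make this choice before any data arrive, which is cheap but may waste most of the features. Sinha and Duchi [23] proposed to draw a large pool of them and to reweight it using the labels, keeping the weights within an $f$-divergence ball around the sampling distribution. The resulting models can be much smaller than unoptimized ones. The radius $\rho$ sets both the reach and the cost of the method. A $\chi^2$ ball may concentrate on an event of probability $1/(1+\rho)$, and the pool must be large enough to hit that event.

We study what this reach is worth. That is, we count the fixed features needed to do everything that any kernel in the ball can do. A natural guess is about $\rho$, and the guess is correct for the linear kernel, where Sinha and Duchi saw their largest gains. For their other two base kernels, the Gaussian kernel and the arc-cosine kernel of order two, the count is only $\exp(O(\sqrt{\log\rho}))$. We determine the constant in this exponent. A single fixed kernel attains it, with no tuning to the radius, the activation or the accuracy. We also identify common base kernels for which the natural guess holds.

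### 1.1 Related work

We begin by recalling the problem in [23]. A feature map $\phi$ and a distribution $Q$ on its parameter define the kernel $K_Q(x,x')=\mathbb E_Q[\phi(x,\cdot)\phi(x',\cdot)]$. For independent labeled examples $(X,Y)$ and $(X',Y')$ with labels $\pm1$, the alignment [7] of a kernel $K$ is $T(K)=\mathbb E[YY'K(X,X')]$. Given a base distribution $P_0$ and $k\ge2$, the goal is to
$$\underset{Q\in\mathcal P}{\text{maximize}}\ \ T(K_Q),\qquad \mathcal P:=\big\{Q:\ \mathbb E_{P_0}[(dQ/dP_0)^k]\le 1+\rho\big\}.\tag{1}$$
Sinha and Duchi solve (1) on a pool of $N_w$ draws from $P_0$ and prove consistency and generalization bounds. Later work searches for features directly [3] or gives a PAC-Bayesian interpretation [15].

Two kinds of upper bound bear on our question. The predictors available from $\mathcal P$ have coefficient functions of norm at most $(1+\rho)^{1/(2k)}$ in $L^{2k/(k+1)}(P_0)$. Results for such classes [4, 5] therefore give feature counts polynomial in $\rho$. Separately, polynomial approximation places a neuron with weights of norm $W$ near a kernel ball whose radius is roughly exponential in $W$ [10, 22]. Gaussian weights have norm of order $\sqrt d$, so this gives nothing dimension-free here. We follow the second route, with two changes. Hypercontractivity [16], used as in the level-$k$ inequalities of Boolean analysis [17], replaces $\sqrt d$ by $\sqrt{\log\rho}$. A conformal change of variable, combined with the Gaussian-windowed sinc kernel of sampling theory [21], gives the optimal constant.

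Lower bounds for fixed features usually come from nearly orthogonal targets [2, 13, 25]. Our measure of complexity is that of Kamath, Montasser and Srebro [13]. The closest argument to ours is that of Daniely, Linial and Shalev-Shwartz [8] for large-margin halfspaces. We borrow their reduction to zonal expansions and their idea of mixing in a small auxiliary distribution, and we obtain the sharp exponent from a harmonic-measure estimate. Our bound for threshold features is related to the small discrepancy of low-dimensional halfspaces [11]. To our knowledge, no earlier work gives a bound for the divergence ball that is subpolynomial in $\rho$.

## 2 Proposed comparison

In outline, we collect the predictors offered by all kernels in the ball and ask for one small random feature space that approximates each of them.

Inputs are unit vectors in $\mathbb R^d$, and the features are
$$\phi(x,(w,b))=\sigma(w^Tx+b),\qquad w=Sg,\quad g\sim\mathsf N(0,I_d).$$
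Under $P_0$, the scale $S>0$, the bounded offset $b$ and the vector $g$ are independent. The laws of $S$ and $b$ do not depend on $d$. *Fourier features* have $\sigma=\cos$ and $b\sim\mathsf{Uni}[0,2\pi]$. With $S\equiv s$ they give the Gaussian kernel $\frac12e^{-s^2\|x-x'\|^2/2}$. Taking $\sigma(t)=t_+^r$, $S\equiv1$ and $b=0$ gives the arc-cosine kernels.

It is convenient to measure the radius by
$$R:=\frac{\log(1+\rho)}{k-1}.$$
For an event $E$, the conditional law $P_0(\cdot\mid E)$ lies in $\mathcal P$ exactly when $P_0(E)\ge e^{-R}$. The unit balls of the reproducing kernel Hilbert spaces (RKHSs) of the kernels $K_Q$ have union
$$\mathcal F_\rho:=\big\{x\mapsto\mathbb E_Q[\alpha(w,b)\,\sigma(w^Tx+b)]\ :\ Q\in\mathcal P,\ \mathbb E_Q[\alpha^2]\le1\big\}.$$
Let $D_\epsilon(\rho)$ be the least positive integer $D$ with the following property. For every $d$ there are $D$ random bounded Borel functions on the sphere whose span $V$ satisfies
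$$\mathbb E\inf_{v\in V}\|h-v\|^2_{L^2(P_X)}\le\epsilon^2\quad\text{for all }h\in\mathcal F_\rho\text{ and all input distributions }P_X.\tag{2}$$
The functions may have any form and any joint law, and their coefficients are unrestricted.

If $|\sigma|\le1$, then $\lceil\epsilon^{-2}\rceil$ features drawn from the appropriate $Q$ achieve error $\epsilon$. Thus $D_\epsilon(\rho)$ measures how far kernel learning can shrink a model. Importance sampling (Section B.1) gives the baseline
$$D_\epsilon(\rho)\le\lceil4e^R/\epsilon^4\rceil\qquad(|\sigma|\le1,\ \epsilon<1).\tag{3}$$

Except in Theorem 3, we assume that $\sigma$ is continuous and $|\sigma(t)|\le C(1+|t|)^r$ for an integer $r\ge0$. The activation then enters our results through one classical quantity. Its *cutoff* $\tau(\epsilon)$ is the infimum of all $\tau>0$ for which some entire function $G$ and constant $C'$ satisfy
$$\sup_{t\in\mathbb R}|G(t)-\sigma(t)|\le\epsilon,\qquad|G(z)|\le C'(1+|z|)^re^{\tau|\operatorname{Im}z|}\quad(z\in\mathbb C).\tag{4}$$
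This is the highest frequency needed to approximate $\sigma$ uniformly. Replacing $G(z)$ by $\frac12(G(z)+\overline{G(\bar z)})$, we may take $G$ real on $\mathbb R$. For the cosine, $\tau(\epsilon)=1$ for all $\epsilon\in(0,1)$. For $t_+^r$ with $r\ge1$, we have $\tau(\epsilon)=\tau(1)\epsilon^{-1/r}<\infty$. Section B.3 verifies both claims.

All limits are taken as $\rho\to\infty$, with $k$, $\sigma$, the accuracy and the law of $b$ fixed.

### 2.1 A first bound for the Gaussian kernel

A short non-asymptotic argument already improves greatly on (3). Write $K\preceq K'$ when $K'-K$ is a positive semidefinite kernel.

**Proposition 1.** *For Fourier features with $S\equiv s$, every $p\ge4$ and every $Q\in\mathcal P$,*
$$K_Q(x,x')\ \preceq\ e^{2R/p+(p-2)s^2}\cdot e^{-(p-1)s^2\|x-x'\|^2/2}.$$

When $R\ge8s^2$, the choice $p=\sqrt{2R}/s$ makes the first factor at most $e^{2s\sqrt{2R}}$. Up to this factor, one Gaussian kernel of smaller bandwidth dominates every learned kernel. We show next that, once any fixed approximation error is allowed, the best possible constant in the exponent is $\pi/2$.

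## 3 Approximation guarantees and matching lower bounds

Let $\mathcal H$ be the RKHS of the Laplace kernel $K_{\rm Lap}(x,x')=e^{-\|x-x'\|}$ on the sphere, and set
$$W:=\sqrt{2R}\ \big(\mathbb E S^{2R}\big)^{1/(2R)}.$$
When $S\equiv s$, this is $W=s\sqrt{2R}$. All proofs are in the supplement.

**Approximation** Lemma 1 says that after averaging over $Q$, the weights behave as though their norm were $W$, whatever the dimension. Lemma 2 finds polynomials with small coefficients. Together they give Theorem 1.

**Lemma 1** (Moments of a learned distribution). *Let $Q\in\mathcal P$ and $\mathbb E_Q[\alpha^2]\le1$. For every real $0\le n\le R/2$ and unit vector $x$, we have $\big\||w^Tx/W|^n\big\|_{L^2(Q)}\le2$. For integer $n$ in this range and a universal constant $C$,*
$$\big\|x\mapsto\mathbb E_Q[\alpha\,(w^Tx/W)^n]\big\|_{\mathcal H}\le C(n+1)\,e^{n^2/(4R)}.$$

**Lemma 2** (Polynomials with small coefficients). *For each $\delta\in(0,\frac12)$ there are $C,c>0$ such that the following holds for all $\omega\ge1$. Let $G$ be analytic in the unit disk and real on $(-1,1)$, with $|G(z)|\le Me^{\omega|\operatorname{Im}z|}$. Then, with $J=\lceil4\omega/\delta\rceil$, there are real $c_0,\dots,c_J$ satisfying*
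$$|c_n|\le CM\omega\,e^{\frac\pi4(1+2\delta)\omega},\qquad\sup_{|t|\le1-\delta}\Big|G(t)-\sum_{n=0}^Jc_nt^n\Big|\le CMe^{-c\omega},$$
*where the supremum is over real $t$.*

**Theorem 1.** *Let $0<\epsilon'<\epsilon$ with $\tau(\epsilon')<\infty$. Suppose that $W\to\infty$ and $W=o(R)$. Then, uniformly over $d$ and $h\in\mathcal F_\rho$, there is $\tilde h\in\mathcal H$ with*
$$\|h-\tilde h\|_\infty\le\epsilon'+o(1),\qquad\|\tilde h\|_{\mathcal H}^2\le\exp\Big(\big(\tfrac\pi2\tau(\epsilon')+o(1)\big)W\Big).$$
*The last expression also bounds $D_\epsilon(\rho)$, with $V$ spanned by random Fourier features of $K_{\rm Lap}$.*

For a fixed law of $S$, the condition $W=o(R)$ holds whenever $\mathbb Ee^{\lambda S^2}<\infty$ for all $\lambda$. For all such base distributions, the ball is worth only $\rho^{o(1)}$ features.

**Optimality** We now show that no other features improve the exponent. Fix a dimension $m\ge3$, and let $Z_\ell$ be the Gegenbauer polynomial of degree $\ell$ for the sphere in $\mathbb R^m$, normalized by $Z_\ell(1)=1$. A *profile* is a continuous function $\psi$ on $[-1,1]$ such that $h_u(x):=\psi(u^Tx)$ belongs to $\mathcal F_\rho$ for every unit $u\in\mathbb R^m$. We call it *$(\Gamma,\epsilon_1)$-hard* if every finite sum $F=\sum c_\ell Z_\ell$ with $\sum|c_\ell|\le\Gamma$ satisfies $\|F-\psi\|_\infty\ge\epsilon_1$.

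**Lemma 3** (Hard profiles defeat fixed features). *Let $\psi$ be a $(\Gamma,\epsilon_1)$-hard profile with $|\psi|\le M$.*

*(a) For $0<\epsilon<\epsilon_1$, we have $D_\epsilon(\rho)\ge c\,\Gamma^2/M^4$, where $c>0$ depends only on $\epsilon$ and $\epsilon_1$.*

*(b) For every continuous kernel $K$ with $K(x,x)\le1$, there is a law of $(X,Y)$ with $\sup_{Q\in\mathcal P}T(K_Q)\ge\epsilon_1^2$ and $T(K)\le M^2/\Gamma^2$.*

**Lemma 4** (Rescaled activations are hard). *Let $W'\to\infty$ and $m/W'\to\infty$. Let $\psi$ be profiles with $|\psi(t/W')|\le C(1+|t|)^r$ for $|t|\le W'$, and suppose that $\psi(t/W')\to\sigma(t+b_0)$ for each real $t$. If $0<\gamma<\frac\pi4\tau(\epsilon_1)$, then $\psi$ is eventually $(e^{\gamma W'},\epsilon_1)$-hard.*

When $m\log R=o(R)$, the ball contains distributions concentrated near any vector of norm slightly below $W$. These supply the profiles in Lemma 4 and lead to our main result.

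**Theorem 2.** *Let $S\equiv s$, where $s$ is fixed or, more generally, $W=s\sqrt{2R}\to\infty$ with $W\log R=o(R)$. If $\tau$ is finite and continuous at $\epsilon$, then*
$$\log D_\epsilon(\rho)=\Big(\frac\pi2\,\tau(\epsilon)+o(1)\Big)\,s\sqrt{\frac{2\log(1+\rho)}{k-1}}.$$

## 4 Consequences for standard kernels

Section 4.1 specializes our results to the Gaussian kernel and compares them with the cost of reweighting. Section 4.2 shows that light tails and continuity are both needed.

### 4.1 The Gaussian kernel

Take Fourier features with $S\equiv s$ fixed. Theorem 2 gives $D_\epsilon(\rho)=e^{(\pi/2+o(1))W}$ for every $\epsilon\in(0,1)$, which for $k=2$ is the formula in the abstract. The same exponent governs the objective in (1).

**Corollary 1.** *Fix $a\in(0,1)$. In every dimension, each law of $(X,Y)$ with $\sup_{Q\in\mathcal P}T(K_Q)\ge a$ satisfies*
$$T(K_{\rm Lap})\ge e^{-(\pi/2+o(1))W}.$$
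*Conversely, there is a dimension, depending on $\rho$, in which every continuous kernel $K$ with $K(x,x)\le1$ has $T(K)\le e^{-(\pi/2-o(1))W}$ for some such law.*

The next result addresses two further points: how large a pool must be to approach the optimum of (1), and how much unlabeled data could help the fixed features.

**Proposition 2.** *(a) For each $\delta>0$ and all large $\rho$, there is a law of $(X,Y)$ in dimension two with $\sup_{Q\in\mathcal P}T(K_Q)\ge\frac15$ and the following property. If $N_w\le e^{(1-\delta)R}$, then with probability $1-o(1)$, every distribution supported on $N_w$ independent draws from $P_0$ has alignment $o(1)$.*

*(b) Let $\epsilon\in(0,1)$. Even if $V$ in (2) may depend on $P_X$, it needs dimension at least $e^{0.7W}$ for large $\rho$.*

The ball of radius $B$ in $\mathcal H$ has Rademacher complexity at most $B/\sqrt n$. By Theorem 1, a Laplace kernel machine trained on $n=\rho^{o(1)}$ examples therefore matches the best predictor in $\mathcal F_\rho$, to any fixed accuracy and for any convex Lipschitz loss. Its running time is polynomial in $n$ and $d$. By part (a), reweighting can need $\rho^{1-o(1)}$ candidates when $k=2$. Kernel learning thus yields a smaller model, but for large radii its search can cost far more than the features it saves. Part (b) shows that Nyström or leverage-score methods can improve at most the constant in our exponent.

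### 4.2 Kernels for which the ball has full value

For the linear kernel of [23], $\phi(x,w)=x_w$ with $w$ uniform on $\{1,\dots,d\}$ and $x\in[-1,1]^d$. If $d=\lfloor e^R\rfloor$, the ball contains every point mass. The coordinates are orthonormal under uniform signs, so at least $(1-\epsilon^2)d$ fixed features are needed. Rotation-invariant features can behave in the same way.

**Theorem 3.** *Let $\epsilon\in(0,1)$. Then $\log D_\epsilon(\rho)=(1+o(1))R$ in each of the following cases.*

*(i) Fourier features with $\mathbb P(t\le S\le2t)\ge ct^{-\beta}$ for fixed $c,\beta>0$ and all large $t$.*

*(ii) Threshold features, with $\sigma=\operatorname{sign}$, $S\equiv1$ and $b=0$.*

Case (i) covers every Matérn kernel, for which $S^{-2}$ has a gamma distribution. In particular, the Laplace kernel absorbs a ball around the Gaussian kernel at cost $\rho^{o(1)}$, while a ball around the Laplace kernel attains the exponent in (3).

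## 5 Conclusion

We have determined the exponent in the number of fixed features that a divergence ball around a Gaussian distribution can replace. For continuous activations it is $\pi/2$ times the activation's cutoff times the effective weight norm $W$. Heavy-tailed frequencies or a jump in the activation raise it to $R$. These statements are asymptotic and worst-case, and they do not rule out gains at moderate radii such as those in [23]. We have not found the exact constant for features that depend on $P_X$, which for the Gaussian kernel lies between $0.7$ and $\pi/2$. Scale distributions whose tails fall between those of Theorems 1 and 3 also remain open.

---

# Supplementary Material

## A Proofs of major results

We first record the standard facts and the two technical lemmas that the proofs use. Write $L=dQ/dP_0$. We regard $Q$ as a law on $(S,g,b)$ with density $L(Sg,b)$. The norms $\|\cdot\|_p$ are taken under $P_0$.

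**Gaussian facts** [12, 16]. Let $\mathsf U_\theta\xi(g)=\mathbb E_{g'}\,\xi(\theta g+\sqrt{1-\theta^2}g')$, where $g'$ is an independent copy of $g$. For $p\ge2$ and $\theta=(p-1)^{-1/2}$, we have $\|\mathsf U_\theta\xi\|_p\le\|\xi\|_2$. Consequently, polynomials of degree $\ell$ satisfy $\|\xi\|_p\le(p-1)^{\ell/2}\|\xi\|_2$. The Hermite tensor $H_\ell(g)=\mathbb E_{g'}(g+ig')^{\otimes\ell}$ satisfies $\langle H_\ell(g),x^{\otimes\ell}\rangle=\mathrm{He}_\ell(g^Tx)$ for unit $x$. For symmetric tensors $A$, it satisfies $\mathbb E\langle A,H_\ell(g)\rangle^2=\ell!\,\|A\|^2$ in the Frobenius norm.

**Spherical facts** [1, 14, 24]. The average of a spherical harmonic $v$ of degree $\ell$ over $\{x:u^Tx=t\}$ is $Z_\ell(t)v(u)$. If $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$, then
$$Z_\ell(t)=\mathbb E\big(t+i\zeta\sqrt{1-t^2}\big)^\ell,\qquad\mathbb P(|\zeta|>\kappa)\le2e^{-(m-3)\kappa^2/2}.\tag{5}$$
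For fixed $m$, $\ell\ge1$ and $|t|\le\frac12$, we have $|Z_\ell(t)|\le C_m\ell^{-(m-2)/2}$.

The next two lemmas are proved in Sections B.1 and B.2.

**Lemma 5.** *For $Q\in\mathcal P$, $p\ge4$ and any random variable $\xi$, we have $\|\xi\|_{L^2(Q)}\le e^{R/p}\|\xi\|_p$.*

**Lemma 6.** *Let $S\equiv s$, $W\to\infty$, $W=o(R)$, $m\ge2$ and $m\log R=o(R)$. Fix $\delta\in(0,1)$ and $b_0$ in the support of $b$. There is $\eta=o(1)$ such that, for large $\rho$ and each $0\le W'\le(1-\delta)W$, some profile $\psi$ in dimension $m$ has the following property. Each $\psi(t)$ is an average of values of $\sigma$ at points within $2\eta$ of $W't+b_0$.*

### A.1 Proof of Proposition 1

Take unit vectors $x_j$ and real numbers $a_j$. Put $\lambda=s\sqrt{p-1}$ and $\theta=(p-1)^{-1/2}$, and define
$$\xi=\sum_ja_je^{isg^Tx_j},\qquad\xi'=\sum_ja_je^{i\lambda g^Tx_j}.$$
Since $\lambda\theta=s$ and $\lambda^2(1-\theta^2)=(p-2)s^2$, we have $\xi=e^{(p-2)s^2/2}\,\mathsf U_\theta\xi'$. Hypercontractivity applies to complex functions because $|\mathsf U_\theta\xi'|\le\mathsf U_\theta|\xi'|$. With Lemma 5, it gives
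$$\sum_{j,l}a_ja_lK_Q(x_j,x_l)=\mathbb E_Q\big[(\operatorname{Re}e^{ib}\xi)^2\big]\le e^{2R/p}\|\xi\|_p^2\le e^{2R/p+(p-2)s^2}\|\xi'\|_2^2.$$
Finally, $\|\xi'\|_2^2=\sum_{j,l}a_ja_le^{-\lambda^2\|x_j-x_l\|^2/2}$. $\square$

### A.2 Proof of Lemma 1

We start with a known property of the Laplace kernel [6]. With $t=x^Tx'$,
$$K_{\rm Lap}(x,x')=e^{-\sqrt2}\exp\big(\sqrt2\,(1-\sqrt{1-t})\big),\qquad1-\sqrt{1-t}=\sum_{\ell\ge1}\binom{2\ell}{\ell}\frac{t^\ell}{4^\ell(2\ell-1)}.$$
Expanding the exponential produces only nonnegative coefficients. Its first two terms show that $K_{\rm Lap}=\sum_\ell\beta_\ell t^\ell$ with $\beta_\ell\ge c(\ell+1)^{-3/2}$. The feature map $(\sqrt{\beta_\ell}\,x^{\otimes\ell})_\ell$ then gives
$$\|x\mapsto\langle A,x^{\otimes\ell}\rangle\|_{\mathcal H}\le C(\ell+1)^{3/4}\|A\|.\tag{6}$$
This settles $n=0$. For $n>0$, set $p=2R/n\ge4$.

For $q>0$, the inequality $|t|^q\le(\sqrt q/e)^qe^{\sqrt q|t|}$ gives $\mathbb E|g_1|^q\le2(q/e)^{q/2}$. Hence $\|w^Tx/W\|_{2R}\le2^{1/(2R)}e^{-1/2}$. Lemma 5 yields the first claim:
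$$\big\||w^Tx/W|^n\big\|_{L^2(Q)}\le e^{n/2}\,\|w^Tx/W\|_{2R}^n\le2.$$

For the second claim, the Hermite expansion of $t^n$ gives
$$\mathbb E_Q[\alpha(w^Tx)^n]=\sum_{\ell+2j=n}\frac{n!}{2^jj!\,\ell!}\langle A_\ell,x^{\otimes\ell}\rangle,\qquad A_\ell:=\mathbb E_Q[\alpha S^nH_\ell(g)].$$
Test $A_\ell$ against a symmetric tensor $A$ of norm one. Cauchy–Schwarz, Lemma 5, the independence of $S$ and $g$ under $P_0$, and hypercontractivity give
$$\langle A,A_\ell\rangle\le e^{R/p}\,\|S^n\|_p\,\|\langle A,H_\ell\rangle\|_p\le e^{n/2}\|S\|_{2R}^n\,p^{\ell/2}\sqrt{\ell!}.$$
Using $\sqrt{n!/\ell!}\le n^j$ and then $n!\le e\,n^{n+1/2}e^{-n}$, we obtain
$$\sum_{\ell+2j=n}\frac{n!\,\|A_\ell\|}{2^jj!\,\ell!}\le(ep)^{n/2}\|S\|_{2R}^n\sqrt{n!}\,\sum_{j\ge0}\frac1{j!}\Big(\frac n{2p}\Big)^j\le\sqrt e\,n^{1/4}\,W^ne^{n^2/(4R)}.$$
Combining this with (6) proves the lemma. $\square$

### A.3 Proof of Lemma 2

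The map $\tanh$ sends the strip $|\operatorname{Im}z|<\pi/4$ conformally onto the unit disk, and
$$|\operatorname{Im}\tanh(x+iy)|=\frac{|\sin2y|}{\cosh2x+\cos2y}\le\tan|y|.$$
Thus $H=G\circ\tanh$ satisfies $|H(x+iy)|\le Me^{\omega\tan|y|}$ on the strip. We remove its high frequencies. Set $\omega'=(1+2\delta)\omega$ and define the entire function
$$H_1(z)=\int_{\mathbb R}\frac{\sin\omega'(z-v)}{\pi(z-v)}\,e^{-(z-v)^2}H(v)\,dv,$$
which is real on $\mathbb R$. Because $|\sin z/z|\le e^{|\operatorname{Im}z|}$ and $|H|\le M$ on $\mathbb R$,
$$|H_1(z)|\le\frac{e^{\pi^2/16}}{\sqrt\pi}\,M\omega'e^{\pi\omega'/4}\le2M\omega'e^{\pi\omega'/4}\qquad(|\operatorname{Im}z|\le\pi/4).\tag{7}$$

Next we compare $H_1$ with $H$ on the real line. Choose $y\in(0,\pi/4)$, depending only on $\delta$, with $\tan y\le(1+\delta)y$. For real $x$, let $\varphi(z)=H(x-z)e^{-z^2}$, so that
$$H_1(x)=\int_{\mathbb R}\frac{e^{i\omega'z}-e^{-i\omega'z}}{2\pi iz}\,\varphi(z)\,dz.$$
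Shift the contour to $\operatorname{Im}z=-y$. Then move the term containing $e^{i\omega'z}$ to $\operatorname{Im}z=y$, crossing the pole at zero. This gives
$$H_1(x)-H(x)=\int_{\operatorname{Im}z=y}\frac{e^{i\omega'z}\varphi(z)}{2\pi iz}\,dz-\int_{\operatorname{Im}z=-y}\frac{e^{-i\omega'z}\varphi(z)}{2\pi iz}\,dz.$$
It follows that
$$|H_1(x)-H(x)|\le\frac{e^{y^2}}{\sqrt\pi\,y}\,Me^{\omega\tan y-\omega'y}\le CMe^{-\delta y\omega}.\tag{8}$$

Let $c_n$ be the Taylor coefficients of $H_1\circ\operatorname{artanh}$ at zero. By (7) and Cauchy's estimate, $|c_n|\le2M\omega'e^{\pi\omega'/4}$. By (8), the full series is within $CMe^{-\delta y\omega}$ of $G$ on $(-1,1)$. For $|t|\le1-\delta$, the terms of degree above $J$ sum in absolute value to at most $2M\omega'e^{\pi\omega'/4-\delta J}/\delta\le CMe^{-\omega}$. $\square$

### A.4 Proof of Theorem 1

Fix $\delta\in(0,\frac12)$ and $\tau>\tau(\epsilon')$. Take $G$ as in (4), with error $\epsilon'$ and real on $\mathbb R$. Let $W_1=W(1+\delta)/(1-\delta)$ and $\omega=\tau W_1$. For each offset $b$, Lemma 2 applies to $z\mapsto G(W_1z+b)$ with $M=O(W^r)$. It gives a degree $J=O(W)$ and coefficients
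$$|c_n(b)|\le\Gamma:=\exp\big(\tfrac\pi4(1+2\delta)\omega+O(\log W)\big).$$
The construction in Section A.3 makes these coefficients measurable in $b$.

For $h=\mathbb E_Q[\alpha\,\sigma(w^Tx+b)]\in\mathcal F_\rho$, define
$$\tilde h(x)=\sum_{n=0}^J\mathbb E_Q\big[\alpha\,c_n(b)\,(w^Tx/W_1)^n\big].$$
Since $W=o(R)$, we eventually have $r\le J\le R/2$, and also $J^2/R=o(W)$. Applying Lemma 1 to each $\alpha c_n(b)/\Gamma$ gives
$$\|\tilde h\|_{\mathcal H}\le C(J+1)^2e^{J^2/(4R)}\,\Gamma=\Gamma e^{o(W)}.$$

To bound the error, fix $x$. Put $t=|w^Tx|/W$ and
$$\Delta=G(w^Tx+b)-\sum_{n\le J}c_n(b)(w^Tx/W_1)^n.$$
Cauchy–Schwarz gives $|h(x)-\tilde h(x)|\le\epsilon'+\|\Delta\|_{L^2(Q)}$. When $t\le1+\delta$, Lemma 2 gives $|\Delta|\le CMe^{-c\omega}=o(1)$. When $t>1+\delta$, we have
$$|\Delta|\le e^{O(W)}t^J\le e^{O(W)}(1+\delta)^{J-R/2}\,t^{R/2}.$$
Lemma 1 gives $\|t^{R/2}\|_{L^2(Q)}\le2$, and $W=o(R)$, so $\|\Delta\|_{L^2(Q)}=o(1)$. These estimates are uniform in $d$, $x$, $Q$ and $\alpha$. Letting $\delta\downarrow0$ and $\tau\downarrow\tau(\epsilon')$ sufficiently slowly proves the first assertion.

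The Laplace kernel has Fourier features $\sqrt2\cos(v^Tx+\vartheta)$, with $v$ multivariate Cauchy and $\vartheta$ uniform. Therefore $\tilde h(x)=\mathbb E[a(v,\vartheta)\sqrt2\cos(v^Tx+\vartheta)]$ for some $a$ with $\mathbb E[a^2]=\|\tilde h\|_{\mathcal H}^2$ [18]. The average over $D$ independent draws lies in the span of the drawn features. At each $x$ it is unbiased, with variance at most $2\|\tilde h\|_{\mathcal H}^2/D$. Its mean squared distance to $h$ is thus at most $(\epsilon'+o(1))^2+2\|\tilde h\|_{\mathcal H}^2/D$. This is below $\epsilon^2$ once $D$ is a large enough constant multiple of our bound on $\|\tilde h\|_{\mathcal H}^2$. $\square$

### A.5 Proof of Lemma 3

In $C[-1,1]$, the convex set $\{\sum c_\ell Z_\ell:\sum|c_\ell|\le\Gamma\}$ misses the open ball of radius $\epsilon_1$ about $\psi$. By the Hahn–Banach theorem, there is a signed measure $\nu$ of total variation one with
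$$\int\psi\,d\nu-\epsilon_1\ge\Gamma\lambda,\qquad\lambda:=\sup_\ell\Big|\int Z_\ell\,d\nu\Big|.$$
In particular, $\int\psi\,d\nu\ge\epsilon_1$ and $\lambda\le M/\Gamma$.

For each unit $u$, define a law $\mathsf P_u$ as follows. Draw $t\sim|\nu|$, set $Y=\frac{d\nu}{d|\nu|}(t)\in\{\pm1\}$, and draw $X$ uniformly from the unit vectors with $u^TX=t$. Let $(\mathsf Av)(u)=\mathbb E_{\mathsf P_u}[Yv(X)]$. Then $(\mathsf Ah_u)(u)\ge\epsilon_1$.

If $u$ has the uniform distribution $\mu$, then so does $X$. By Jensen's inequality, $\mathsf A$ is therefore a well-defined bounded operator on $L^2(\mu)$. It multiplies harmonics of degree $\ell$ by $\int Z_\ell\,d\nu$, so its norm is $\lambda$.

(a) Let $V$ satisfy (2) with dimension at most $D$, and fix a realization. Choose a basis consisting of $\mu$-orthonormal functions $e_j$ and functions that vanish $\mu$-almost everywhere. The images of the latter under $\mathsf A$ vanish almost everywhere. Hence, for almost every $u$ and all $v\in V$,
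$$|(\mathsf Av)(u)|\le\|v\|_{L^2(\mu)}\,\Lambda(u),\qquad\Lambda^2:=\sum_j(\mathsf Ae_j)^2,\qquad\int\Lambda^2d\mu\le D\lambda^2.$$

Choose $\theta\in(0,1)$ with $\epsilon/\sqrt{1-\theta}=(\epsilon+\epsilon_1)/2$. Let $P_X$ mix the input marginal of $\mathsf P_u$, with weight $1-\theta$, and $\mu$, with weight $\theta$. Let $v$ be an orthogonal projection of $h_u$ onto $V$ in $L^2(P_X)$, with error $\mathrm{err}(u,V)$. Then $\|v\|_{L^2(P_X)}\le M$, so $\|v\|_{L^2(\mu)}\le M/\sqrt\theta$. Writing $h_u=(h_u-v)+v$ gives
$$\epsilon_1\le\frac{\mathrm{err}(u,V)}{\sqrt{1-\theta}}+\frac{M\Lambda(u)}{\sqrt\theta}.$$
Averaging over $V$ and $u\sim\mu$, and using (2), yields $(\epsilon_1-\epsilon)/2\le M\lambda\sqrt{D/\theta}$. Since $\lambda\le M/\Gamma$, the claim follows.

(b) For any kernel, $\sqrt{T(K)}$ is the supremum of $\mathbb E[Yh(X)]$ over its unit RKHS ball. Thus $\sup_QT(K_Q)\ge\epsilon_1^2$ under every $\mathsf P_u$. Mercer's theorem gives a uniformly convergent expansion $K=\sum_j\kappa_je_j\otimes e_j$, with $\mu$-orthonormal $e_j$ and $\sum\kappa_j\le1$. The average of $T(K)$ over $u\sim\mu$ is $\sum_j\kappa_j\|\mathsf Ae_j\|_{L^2(\mu)}^2\le\lambda^2$. Some $u$ therefore has $T(K)\le M^2/\Gamma^2$. $\square$

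### A.6 Proof of Lemma 4

Suppose that, along a subsequence, $F=\sum c_\ell Z_\ell$ satisfies $\sum|c_\ell|\le\Gamma=e^{\gamma W'}$ and $\|F-\psi\|_\infty<\epsilon_1$. Choose $\kappa\in(0,\frac12)$ so small that
$$\tau':=\frac{4\gamma}{\pi(1-2\kappa)}<\tau(\epsilon_1).$$
The polynomial $\Phi(z)=\sum c_\ell z^\ell$ is bounded by $\Gamma$ on the closed unit disk. With $\zeta$ as in (5), define
$$\tilde F(t)=\mathbb E\Big[\Phi\big(t+i\zeta\sqrt{1-t^2}\big)\,\mathbf 1\{|\zeta|\le\kappa\}\Big].$$
Odd powers of $\zeta$ cancel, so $\tilde F$ is a real polynomial. For complex $|t|\le1-2\kappa$, the argument of $\Phi$ has modulus at most $|t|+\sqrt2\kappa\le1$, so $|\tilde F(t)|\le\Gamma$. On $[-1,1]$, (5) and the assumption $m/W'\to\infty$ give
$$|F-\tilde F|\le2\Gamma e^{-(m-3)\kappa^2/2}\to0.$$

Let $G_{W'}(z)=\tilde F(z/W')$ and $W''=(1-2\kappa)W'$. On $[-W'',W'']$ we have $|G_{W'}(t)|\le C_1|t+i|^r$ for a constant $C_1\ge1$. Consider the subharmonic function
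$$z\mapsto\log\frac{|G_{W'}(z)|}{C_1|z+i|^r}$$
on the upper half-disk of radius $W''$. It is at most $0$ on the diameter and at most $\gamma W'$ on the arc. The harmonic measure of the arc is $\frac4\pi\operatorname{Im}\operatorname{artanh}(z/W'')$. The maximum principle, in the form of the two-constants theorem [9, 20], gives
$$|G_{W'}(z)|\le C_1|z+i|^r\exp\Big(\frac{4\gamma W'}{\pi}\operatorname{Im}\operatorname{artanh}\frac z{W''}\Big).$$
The exponent converges locally uniformly to $\tau'\operatorname{Im}z$. The lower half-disk is handled by conjugation.

By Montel's theorem, a subsequence of $G_{W'}$ converges to an entire function $G$ with $|G(z)|\le C_1(1+|z|)^re^{\tau'|\operatorname{Im}z|}$. For real $t$, the limit satisfies $|G(t)-\sigma(t+b_0)|\le\epsilon_1$. Using $G(\cdot-b_0)$ in (4) gives $\tau(\epsilon_1)\le\tau'$, a contradiction. $\square$

### A.7 Proofs of Theorem 2 and Corollary 1

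The upper bound in Theorem 2 follows from Theorem 1 by letting $\epsilon'\uparrow\epsilon$.

For the lower bound we may assume $\tau(\epsilon)>0$. Fix $\epsilon_1>\epsilon$ with $\tau(\epsilon_1)>0$, and fix $0<\gamma<\frac\pi4\tau(\epsilon_1)$ and $\delta\in(0,1)$. Set
$$m=\Big\lceil\sqrt{WR/\log R}\,\Big\rceil,\qquad W'=(1-\delta)W.$$
Then $m/W\to\infty$ and $m\log R=o(R)$. The profiles from Lemma 6 are bounded by $M=O(W^r)$ and satisfy the hypotheses of Lemma 4. They are therefore eventually $(e^{\gamma W'},\epsilon_1)$-hard. Lemma 3(a) gives
$$\log D_\epsilon(\rho)\ge2\gamma(1-\delta)W-O(\log W).$$
Letting $\delta\downarrow0$, $\gamma\uparrow\frac\pi4\tau(\epsilon_1)$ and $\epsilon_1\downarrow\epsilon$ proves the theorem.

For the first claim of the corollary, choose $h\in\mathcal F_\rho$ with $\mathbb E[Yh(X)]\ge\frac34\sqrt a$, and apply Theorem 1 with $\epsilon'=\sqrt a/4$. Eventually $\mathbb E[Y\tilde h(X)]\ge\sqrt a/4$, so $T(K_{\rm Lap})\ge a/(16\|\tilde h\|_{\mathcal H}^2)$. For the converse, apply Lemma 3(b) to the profiles above, with $\epsilon_1=\sqrt a$, $\tau(\epsilon_1)=1$ and $M=1$. $\square$

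### A.8 Proof of Proposition 2

(a) We may assume $\delta<1$. Put $\kappa=\delta/7$ and $W'=(1-\kappa)W$. Let $X=(\sin\theta,\cos\theta)$ with $\theta$ uniform on $[-\kappa,\kappa]$, and let $\mathbb E[Y\mid X]=\cos(W'\sin\theta)$. Lemma 6, with $b_0=0$, gives $h\in\mathcal F_\rho$ within $o(1)$ of $\cos(W'x_1)$. Then $\mathbb E[Yh(X)]\to\frac12$, so eventually $\sup_QT(K_Q)\ge\frac15$.

Suppose that $\|w\|\le(1-3\kappa)W$. As functions of $\theta$, both phases $W'\sin\theta\pm(w^TX+b)$ have first derivative at least $W'\cos\kappa-\|w\|\ge\kappa W$. Their second derivatives are at most $2W$ in absolute value. One integration by parts gives $|\mathbb E[Y\cos(w^TX+b)]|=O(1/W)$, uniformly in such $w$ and in $b$.

In dimension two,
$$P_0\big(\|w\|>(1-3\kappa)W\big)=e^{-(1-3\kappa)^2R}\le e^{-(1-6\kappa)R}.$$
With probability at least $1-e^{-\kappa R}$, every feature in the pool thus has squared correlation $O(W^{-2})$ with the label. The alignment of any reweighting is an average of these squares.

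(b) Let $n$ be the largest multiple of $4$ with $\pi n\le0.99W$, and let $m=4n$. Take $P_X$ uniform on $\{\pm m^{-1/2}\}^m$. For each set $I$ of $n$ coordinates, the vector $w_I=\frac\pi2\sqrt m\,\mathbf 1_I$ has norm $\pi n$, and on the support of $P_X$,
$$\cos(w_I^Tx)=\chi_I(x):=\prod_{j\in I}\operatorname{sign}(x_j).$$
By Lemma 6, each $\chi_I$ is within $o(1)$ of a member of $\mathcal F_\rho$. Let $\Pi$ be the orthogonal projection onto $V$ in $L^2(P_X)$. Then (2) gives $\mathbb E\|\Pi\chi_I\|^2\ge1-(\epsilon+o(1))^2$. The $\chi_I$ are orthonormal, so
$$D\ge\sum_I\mathbb E\|\Pi\chi_I\|^2\ge(1-\epsilon^2-o(1))\binom{4n}{n}=(256/27)^{(1-o(1))n}.$$
The claim follows because $0.99\log(256/27)/\pi>0.708$. $\square$

### A.9 Proof of Theorem 3

The upper bound is (3). For the lower bound, fix $m\ge3$. Choose $\epsilon_1>\epsilon$ and $\eta>0$ with $\Delta:=1-\epsilon_1-2\eta>0$. Constants below may depend on these choices, and $W'$ is a large parameter.

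In case (i), let $E_u=\{\|w-W'u\|\le\eta,\ b\le\eta\}$. Restricting to $S\in[W',2W']$ shows that $P_0(E_u)\ge c(W')^{-m-\beta}$. In case (ii), let $E_u=\{\|w-u\|\le1/W'\}$, which satisfies the same bound with $\beta=0$. Take $W'=(ce^R)^{1/(m+\beta)}$, so that $P_0(\cdot\mid E_u)\in\mathcal P$.

By rotation invariance, $\mathbb E[\sigma(w^Tx+b)\mid E_u]=\psi(u^Tx)$ for a function $\psi$ with $|\psi|\le1$. It is continuous because $w$ has a density, so it is a profile. In case (i), $|\psi(t)-\cos W't|\le2\eta$. In case (ii), $\psi(t)=\operatorname{sign}(t)$ for $|t|>1/W'$. In either case there are $t_1,t_2\in[-\pi/W',\pi/W']$ with $\psi(t_1)-\psi(t_2)\ge2-4\eta$.

Set $J=\lfloor\Delta W'/50\rfloor$ and $\Gamma=\Delta J^{(m-2)/2}/(2C_m)$. We claim that $\psi$ is $(\Gamma,\epsilon_1)$-hard for large $\rho$. Otherwise, some $F=\sum c_\ell Z_\ell$ with $\sum|c_\ell|\le\Gamma$ has $|F|\le2$ and $F(t_1)-F(t_2)\ge2\Delta$. Its terms of degree above $J$ contribute at most $\Delta/2$ on $[-\frac12,\frac12]$. The remaining polynomial $F_J$ is thus bounded by $3$ there, and $F_J(t_1)-F_J(t_2)\ge\Delta$. Bernstein's inequality gives
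$$|F_J'(t)|\le\frac{3J}{\sqrt{1/4-t^2}}\le7J\qquad(|t|\le\tfrac14).$$
Hence $\Delta\le14\pi J/W'<\Delta$, a contradiction.

Lemma 3(a) now gives $D_\epsilon(\rho)\ge c'(W')^{m-2}$. Therefore
$$\liminf_{\rho\to\infty}\frac{\log D_\epsilon(\rho)}{R}\ge\frac{m-2}{m+\beta}.$$
Letting $m\to\infty$ completes the proof. $\square$

## B Technical lemmas

### B.1 Proofs of Lemma 5 and inequality (3)

The constraint in (1) says that $\mathbb E_Q[L^{k-1}]\le e^{(k-1)R}$. Let $q=p/(p-2)$, so that $1<q\le2\le k$. Jensen's inequality gives $\mathbb E_{P_0}[L^q]=\mathbb E_Q[L^{q-1}]\le e^{(q-1)R}$, that is, $\|L\|_q\le e^{2R/p}$. Hölder's inequality gives $\mathbb E_Q|\xi|^2\le\|L\|_q\|\xi\|_p^2$, which proves the lemma.

For (3), let $\lambda=2/\epsilon^2$. Markov's inequality gives $Q(L>\lambda e^R)\le\lambda^{1-k}\le\epsilon^2/2$. Estimate $h(x)$ by averaging $\alpha L\,\mathbf 1\{L\le\lambda e^R\}\,\sigma(w^Tx+b)$ over $D$ draws from $P_0$. By Cauchy–Schwarz, the squared bias is at most $\epsilon^2/2$. The variance is at most $\lambda e^R/D$, which is at most $\epsilon^2/2$ when $D\ge4e^R/\epsilon^4$. $\square$

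### B.2 Proof of Lemma 6

Let $\eta\to0$ so slowly that $\eta\ge1/R$ and $-\log\mathbb P(|b-b_0|\le\eta)=o(R)$. Define
$$E_u=\{\|w-W'u\|\le\eta,\ |b-b_0|\le\eta\}.$$
A ball of radius $\eta$ in $\mathbb R^m$ contains a cube of side $2\eta/\sqrt m$. Bounding the Gaussian density from below on this ball gives
$$-\log P_0(E_u)\le\frac{(W'+\eta)^2}{2s^2}+m\log\frac{s\sqrt{2\pi m}}{2\eta}+o(R).$$
Since $W^2=2s^2R$ and $W\to\infty$, the first term is at most $((1-\delta)^2+o(1))R$. Eventually $s,m,1/\eta\le R$, so the second term is at most $O(m\log R)=o(R)$. Thus $P_0(\cdot\mid E_u)\in\mathcal P$ for large $\rho$.

Take $\alpha=1$. By rotation invariance, $\mathbb E[\sigma(w^Tx+b)\mid E_u]$ depends only on $u^Tx$, and this defines a continuous function $\psi$. On $E_u$ we have $|w^Tx+b-W'u^Tx-b_0|\le2\eta$, as required. $\square$

### B.3 Cutoffs of the examples

For $\sigma=\cos$, taking $G=\cos$ shows that $\tau(\epsilon)\le1$. Conversely, let $G$ satisfy (4) with $\epsilon<1$ and be real on $\mathbb R$. Its sign alternates at consecutive multiples of $\pi$, so it has at least $2t/\pi-2$ zeros in $[-t,t]$. Jensen's formula on the circle of radius $t$ gives
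$$\frac{2t}\pi-O(\log t)\le\frac1{2\pi}\int_0^{2\pi}\log|G(te^{i\theta})|\,d\theta\le\frac{2\tau t}\pi+O(\log t).$$
Hence $\tau\ge1$.

For $\sigma(t)=t_+^r$ with $r\ge1$, let $G=\sigma*\varphi$, where the Fourier transform of $\varphi$ is smooth, supported in $[-1,1]$ and equal to one near zero. The Paley–Wiener estimates give the growth bound in (4) with $\tau=1$. For $t\le0$, the rapid decay of $\varphi$ shows that $G(t)$ is bounded. Convolution with $\varphi$ preserves polynomials, so the same argument applied to $\sigma(t)-t^r$ bounds $G(t)-t^r$ for $t\ge0$. Thus $G-\sigma$ is bounded on $\mathbb R$. Replacing any approximant $G(z)$ by $\lambda^{-r}G(\lambda z)$ multiplies its error by $\lambda^{-r}$ and its exponent $\tau$ by $\lambda$. It follows that $\tau(\epsilon)=\tau(1)\epsilon^{-1/r}<\infty$. $\square$
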